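\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Disagreement as a Learning Rate:\\ Multi-agent Q-Learning without Counters or Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhaikhan and Sayed proposed that networked Q-learners explore by measuring the standard deviation of their neighbours' estimates instead of counting visits. Their learning rates still follow an external schedule. We ask whether disagreement can replace that schedule too, so that the Q-tables are the only memory in the network. No power of the standard deviation works on all graphs: with two or three agents, the estimates fail to settle or can settle on a common wrong value. We give two rules that do work. First, under a common fixed behavioral policy, one ninth of the fourth power of the largest gap to a neighbour gives almost sure convergence to the optimal Q-values, on every connected graph and in every finite, communicating, aperiodic environment. Second, the standard deviation works once it is rounded to a coarse geometric grid and used with a small enough gain. It can then set the Boltzmann temperature as well, and the regret is sublinear. For this rule the smallest admissible exponent is exactly two.
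\end{abstract}

\section{Introduction}

A reinforcement learning agent must decide how much to explore and how much weight to give to each new observation. Both should decrease with experience, and experience is usually measured by counting. The Graph Exploration Algorithm (GEA) of Zhaikhan and Sayed \cite{ZS} removes counting from the first decision. Agents on a graph run Q-learning in identical environments, and each derives its exploration bonus and temperature from the standard deviation $\sigma$ of the estimates in its neighbourhood. The second decision is left to the assumption that the learning rates satisfy the Robbins--Monro conditions. The standard ways to meet these conditions use a visit counter or a clock.

In this work, we ask whether disagreement can make the second decision as well. The network would then be a time-homogeneous Markov chain. An agent would store nothing besides its Q-table, and would not need to know how long it has been learning.

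The difficulty is that learning now stops when the agents agree, whether or not they are right. We call convergence to a common wrong value \emph{false consensus}. A graph can create false consensus even without noise. Agents with different neighbourhoods use different learning rates, and if those who lag behind move faster, the disagreement is used up before the error is.

We prove three results, with values normalized to $[0,1]$.
\begin{enumerate}[i)]
\item The learning rate $c\sigma^p$ fails for every $p>0$, however small $c$ is. This includes the sample variance. For $p\geq2$ it produces false consensus on every star with at least two leaves (Theorem~\ref{thm:fail}).
\item If the agents follow a common fixed behavioral policy, the rate
\begin{equation}\label{eq:ninth}
\alpha_k(s,a)=\tfrac19\max_{\ell\in\mathcal N_k}|Q_k(s,a)-Q_\ell(s,a)|^4
\end{equation}
gives almost sure convergence to the optimal Q-values. It needs no tuning to the graph or the environment (Theorem~\ref{thm:gap}).
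\item A staircase function of $\sigma$ can set both the learning rate and the temperature. The tables converge and the behavior becomes optimal (Theorem~\ref{thm:stair}). The staircase is within a constant factor of $\sigma$, so the order of magnitude of a rule does not decide whether it works.
\end{enumerate}
Both positive results rest on a maximum principle. If the two agents on the edge with the largest disagreement use the same learning rate, their common drift cancels. The largest disagreement can then shrink only slowly, whatever happens on the other edges.

\section{Related work}

The classical convergence theorems for Q-learning \cite{Watkins,Tsitsiklis} assume the Robbins--Monro conditions, and the classical policies that become greedy in the limit are built from visit counts \cite{SJLS}. Under persistent exploration, a global clock can replace the counts in the learning rate \cite{Rokhlin}; see \cite{AZ} for a recent discussion of the two kinds of clock. Recent analyses allow policies that depend on the current table, including decreasing temperatures \cite{NC,SCMBB}, with prescribed learning rates. The ensemble method of \cite{CR} attains optimal regret without count-based bonuses, but its members are empirical means and so still use sample sizes.

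Adaptive rules in stochastic approximation, such as those of \cite{Kesten,PC}, carry a counter or the current step size as an extra state variable. Li and Xie \cite{LX} run two copies of stochastic gradient descent on the same data. When the copies are close, they reduce a stored step size and reinitialize one copy. For a constant step size, they relate distance to convergence by bounding one from below and the other from above. Our proof of Theorem~\ref{thm:stair} makes the same kind of comparison.

The closest idea comes from ensemble Kalman inversion, where the ensemble covariance is the gain and decays without a schedule \cite{SS,BSWW}. Premature collapse of the ensemble is a known concern there, and \cite{BSWW,CT} counter it with variance inflation. In those works all members share one gain and are updated together. Here each agent has its own gain, follows its own trajectory and updates one entry at a time, and the first of these differences is the cause of the failure on stars. To the best of our knowledge, Theorems~\ref{thm:gap} and \ref{thm:stair} are the first to give exact convergence of Q-learning in noisy environments with learning rates that depend on the current tables alone.

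We use two standard tools: the Poisson equation for Markov noise \cite{BMP}, and a smooth substitute for the maximum norm, in the spirit of \cite{CMSS}. Our substitute is an Orlicz norm, because it must work for all visitation frequencies at once.

\section{Markov Decision Process (MDP)}

We use the parallel model of \cite{ZS}. There are $K$ agents on an undirected graph. The neighbourhood $\mathcal N_k$ consists of $k$ and the agents adjacent to it. We write $N_k\triangleq|\mathcal N_k|$ and $N\triangleq\max_kN_k$. Each agent acts in its own copy of an MDP with $S$ states, $A$ actions and discount factor $\gamma\in(0,1)$. Given the past, the agents draw their actions, rewards and next states independently. We call a state-action pair $i=(s,a)$ an \emph{entry}, and $\|\cdot\|$ denotes the maximum norm over entries. The Bellman operator
\[
(\mathcal TQ)(s,a)\triangleq\E\big[r+\gamma\max_{a'}Q(s',a')\mid s,a\big]
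\]
is a $\gamma$-contraction in this norm. Its fixed point $Q^\star$ is the table of optimal Q-values.

\subsection{Q-learning and disagreement}

At time $n$, agent $k$ takes action $a_{k,n}$ in state $s_{k,n}$, observes $r_{k,n}$ and $s_{k,n+1}$, and sets
\begin{align}
Q_{k,n+1}(i)&=Q_{k,n}(i)+\alpha_{k,n}(i)\,\delta_{k,n}\,\I\big(i=(s_{k,n},a_{k,n})\big),\label{eq:update}\\
\delta_{k,n}&\triangleq r_{k,n}+\gamma\max_{a'}Q_{k,n}(s_{k,n+1},a')-Q_{k,n}(s_{k,n},a_{k,n}).\nonumber
\end{align}
The agents never average their tables. We omit the time index when no confusion can arise.

Let $\sigma_k(i)$ be the sample standard deviation of $\{Q_\ell(i)\}_{\ell\in\mathcal N_k}$, with divisor $N_k-1$. This is the exploration bonus of GEA. We also define the local gap, the largest gaps in the network, and the error:
\[
g_k(i)\triangleq\max_{\ell\in\mathcal N_k}|Q_k(i)-Q_\ell(i)|,\quad
H(i)\triangleq\max_kg_k(i),\quad H\triangleq\max_iH(i),\quad
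E\triangleq\max_k\|Q_k-Q^\star\|.
\]
The sum of squared deviations from the neighbourhood mean is at least $g_k(i)^2/2$, and at most the sum of squared deviations from $Q_k(i)$. Therefore
\begin{equation}\label{eq:compare}
g_k(i)/\sqrt{2N}\leq\sigma_k(i)\leq g_k(i).
\end{equation}

\section{Learning Strategy}

We seek learning rates that are continuous functions of the current tables. To see what this forces, take one state, one action and a noisy reward. If all estimates converge to $Q^\star$, the increments in \eqref{eq:update} tend to zero, so the rates must vanish when all estimates equal $Q^\star$. Since $Q^\star$ is unknown, they must vanish at every consensus. In particular, a single agent could never move, and at least two are needed.

We consider three rules, each with a gain $c>0$ and an exponent $p>0$. The \emph{power rule} is the direct use of the GEA bonus:
\begin{equation}\label{eq:power}
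\alpha_k(i)=c\,\sigma_k(i)^p.
\end{equation}
The \emph{gap rule} is
\begin{equation}\label{eq:gap}
\alpha_k(i)=c\,g_k(i)^p.
\end{equation}
Both require only the neighbours' estimates at the entry being updated.

For the third rule, let $B\triangleq16\sqrt{2N}$. Define a continuous function $\chi$ on $[0,1]$ by setting $\chi(0)=0$ and
\[
\chi(t)=B^{-q}\quad\text{for }t\in[2B^{-q-1},B^{-q}],\qquad q=0,1,2,\ldots,
\]
and interpolating linearly between these plateaus. Then $\chi$ is Lipschitz and $t\leq\chi(t)\leq Bt$. The \emph{staircase rule} uses one rate for all entries, and also sets an inverse temperature:
\begin{equation}\label{eq:stair}
m_k=\chi(\|\sigma_k\|),\qquad\alpha_k=c\,m_k^p,\qquad\beta_k=\beta_0+b\ln\ln(e/m_k),
\end{equation}
where $\beta_0,b\geq0$ are constants. Actions are drawn from the Boltzmann policy of GEA,
\begin{equation}\label{eq:policy}
\eta_k(a|s)\ \propto\ \exp\big(\beta_k[Q_k(s,a)+\sigma_k(s,a)]\big).
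\end{equation}
When $m_k=0$, the agent acts greedily if $b>0$ and uses $\beta_k=\beta_0$ if $b=0$. The double logarithm is borrowed from \cite{ZS}. The convergence theorem there is stated for a temperature built from conditional expectations of the variances, whereas \eqref{eq:stair} uses only observed values.

\begin{algorithm}
Initialize all table entries independently from a continuous distribution on $[0,1]$\;
\While{true}{
\For{all agents $k$ in parallel}{
read the tables $Q_\ell$, $\ell\in\mathcal N_k$, and compute $\sigma_k$\;
compute $\alpha_k$ and $\beta_k$ from \eqref{eq:stair}\;
act according to \eqref{eq:policy} and update $Q_k$ by \eqref{eq:update}\;
}}
\caption{Graph exploration without counters or clocks.}
\label{alg}
\end{algorithm}

\section{Analysis and Discussions}

We make no assumption on the sums of the learning rates or on how often entries are visited.

\begin{assumption}[\textbf{Graph}]
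The graph is connected and $K\geq2$.
\end{assumption}
\begin{assumption}[\textbf{Transitions}]
The MDP is finite and communicating, i.e., the state chain under the uniform policy is irreducible.
\end{assumption}
\begin{assumption}[\textbf{Normalization}]
Rewards lie in $[0,1-\gamma]$ and initial estimates lie in $[0,1]$.
\end{assumption}
\begin{assumption}[\textbf{Initial disagreement}]
$H_0(i)>0$ for every entry $i$.
\end{assumption}

For bounded rewards and initial estimates, Assumption 3 is an affine change of units. With rates in $[0,1]$, it keeps all estimates in $[0,1]$ and gives $|\delta_{k,n}|\leq1$. Assumption 4 holds almost surely under the initialization of Algorithm~\ref{alg}.

Our first result shows that the power rule fails even when there is nothing to explore.

\begin{theorem}[\textbf{Failure of the power rule}]\label{thm:fail}
Consider one state and one action, with rewards uniform on $[0,1-\gamma]$, so that $Q^\star=1/2$. Let the initial estimates be independent and uniform on $[0,1]$, and use \eqref{eq:power} with $0<c\leq1/4$.
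\begin{enumerate}[(a)]
\item If $0<p<1$ and there are two agents, then almost surely $H_n$ does not tend to zero.
\item If $1\leq p<2$ and there are two agents, then with positive probability all estimates converge to a common limit that is at most $1/4$.
\item If $p\geq2$, the conclusion of (b) holds on every star with at least two leaves.
\end{enumerate}
Parts (a) and (b) hold for any rule that gives both agents the same rate $\alpha\in[c_1H^p,H^p/4]$, where $c_1>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail}. Parts (a) and (b) are caused by noise, and part (c) by the unequal neighbourhoods.
\end{proof}

\begin{theorem}[\textbf{Convergence under the gap rule}]\label{thm:gap}
Let Assumptions 1--4 hold. Suppose that all agents follow the same fixed policy, which gives positive probability to every action, and that its state chain is aperiodic. Use \eqref{eq:gap} with $p>3$ and $0<c\leq1/(2p+1)$. Then $Q_{k,n}\to Q^\star$ almost surely for every $k$. Moreover, almost surely,
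\begin{equation}\label{eq:RM}
\sum_nH_n(i)^p=\infty\quad\text{for every }i,\qquad\sum_nH_n^{p+1}<\infty.
\end{equation}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:poisson} and \ref{app:gap}. Through the Bellman operator, disagreement at other entries can push the gap at entry $i$ towards zero. We show that this push is of order at most $n^{-1/p}$, which is too weak to make the rates at $i$ summable.
\end{proof}

The choice $p=4$, $c=1/9$ gives \eqref{eq:ninth}. By \eqref{eq:RM}, the largest rate at each entry satisfies the Robbins--Monro conditions, which are now a consequence of the dynamics.

\subsection{Learning while becoming greedy}

In Algorithm~\ref{alg}, the agents follow different policies, and these policies depend on the disagreement.

\begin{theorem}[\textbf{Convergence under the staircase rule}]\label{thm:stair}
Let Assumptions 1--4 hold, and suppose that either
\begin{enumerate}[(i)]
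\item $p\geq2$, $b=0$ and $\vartheta=0$; or
\item $p>2$, $b>0$ and $2bS<\vartheta<1$.
\end{enumerate}
There exist $c_0,\kappa>0$, independent of the initial tables, such that the following holds under \eqref{eq:stair}--\eqref{eq:policy} for $0<c\leq c_0$. Almost surely there is a finite $\Gamma$ such that, for all $n\geq1$,
\begin{equation}\label{eq:rates}
E_n\leq\Gamma\exp\big(-\kappa(\ln n)^{1-\vartheta}\big),\qquad
E_n\leq\Gamma\exp\big(-\kappa(\ln(1/H_n))^{1-\vartheta}\big).
\end{equation}
In case (i), $\sum_{t<n}\max_k\alpha_{k,t}=\Theta(\ln n)$ almost surely. In case (ii), $\eta_{k,n}(a|s)\to0$ almost surely for every agent, state and suboptimal action. The same statements hold with $m_k=\|g_k\|$ in \eqref{eq:stair}.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:poisson} and \ref{app:stair}. We construct a random time scale on which the error decays exponentially, and show that the disagreement cannot vanish while this time stays bounded.
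\end{proof}

In case (i), the bounds read $E_n\leq\Gamma n^{-\kappa}$ and $E_n\leq\Gamma H_n^\kappa$, and the accumulated rate grows like that of a $1/n$ schedule. In case (ii), the values of the behavioral policies converge to the optimal value. Hence the regret as defined in \cite{ZS} satisfies
\[
\frac1K\sum_{n=1}^T\sum_{k=1}^K\big(V^{\pi^\star}(s_{k,0})-V^{\eta_{k,n}}(s_{k,0})\big)=o(T)\quad\text{almost surely},
\]
where $V^\pi$ is the value function of $\pi$ and $\pi^\star$ is optimal. For two agents and small $c$, the last sentence of Theorem~\ref{thm:fail} covers the staircase rule, so no exponent $p<2$ is possible in Theorem~\ref{thm:stair}.

Theorem~\ref{thm:stair} asks for more than Theorem~\ref{thm:gap} in two respects. The agents read their neighbours' whole tables, and $c_0$ depends on the MDP and the graph. Also, its bounds are weaker than those available with a schedule, and we make no claim of sample efficiency.

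\section{Illustrative Example}

The three rules can be compared by hand on a path with three agents. Take one state, one action and the deterministic reward $(1-\gamma)/2$, so that $Q^\star=1/2$. Let the middle agent hold $x<1/2$, and let both ends hold $x-u$ with $u>0$. The sample variance is $u^2/3$ in the middle and $u^2/2$ at the ends. Under the power rule with $p=2$, and with $\tilde c=(1-\gamma)c$, one step gives
\[
\Delta x=\tilde c\,\frac{u^2}{3}\Big(\frac12-x\Big),\qquad
\Delta u=\Delta x-\tilde c\,\frac{u^2}{2}\Big(\frac12-x+u\Big),\qquad
\Delta(x+2u)=-\tilde c\,u^3.
\]
Thus $x+2u$ decreases, while $u$ stays positive. If the middle starts at $0.1$ and the ends at $0.05$, no estimate ever exceeds $0.2$.

Under the gap rule, all three agents use the rate $cu^p$. Both $u$ and $1/2-x$ are then multiplied by $1-\tilde cu^p$ at each step, so they tend to zero together. Under the staircase rule, the two quantities shrink in proportion whenever $u/\sqrt3$ and $u/\sqrt2$ lie on the same plateau. Each plateau therefore removes a fixed fraction of the error, and the error does not grow between plateaus.

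\section{Conclusion}

Disagreement between neighbours can replace the counters and clocks of Q-learning, but the way it is measured matters. No power of the neighbourhood standard deviation works on all graphs, while the largest local gap and a staircase of the standard deviation both do. We have not determined whether the entrywise gap rule works for $2\leq p\leq3$, or whether the gain in Theorem~\ref{thm:stair} can be chosen independently of the MDP. It also remains to find the best regret attainable when the tables are the only memory.

\appendices

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

In all appendices we condition on the initial tables. For a quantity $X$ at time $n$, we write $X^+$ for its value at time $n+1$ and $\Delta X=X^+-X$. The symbol $\E_n$ denotes expectation given the history up to the states at time $n$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$ or on the tables.

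Absorb the factor $1-\gamma$ into the rates and write $x_k=Q_k$. The update becomes $\Delta x_k=\alpha_k(\xi_k-x_k)$, with independent $\xi_k$ uniform on $[0,1]$. For two agents, $D=x_1-x_2$ satisfies
\[
D^+=(1-\alpha)D+\alpha(\xi_1-\xi_2),\qquad\kappa|D|^p\leq\alpha\leq|D|^p/4.
\]

\emph{Part (a).} The density of $\xi_1-\xi_2$ is at most one, so $\E\ln|y+\xi_1-\xi_2|\geq-2$ for every real $y$. Hence
\[
\E_n\ln(1/|D^+|)\leq\ln(1/\alpha)+2\leq p\ln(1/|D|)+C.
\]
Since $p<1$, the nonnegative variables $\ln(1/|D_n|)$ have bounded means. By Fatou's lemma, their lower limit is almost surely finite.

\emph{Part (b).} Here $|\Delta D|\leq2\alpha\leq|D|/2$, so $D$ keeps its sign, which we take to be positive. Also $\E_n\Delta D\leq0$ and $\E_n(\Delta D)^2\geq\alpha^2/6$. Let $t=\min\{1/2,2-p\}$. Using $(1+y)^t\leq1+ty-\kappa y^2$ for $|y|\leq1/2$, and then $p+t-2\leq0$, we get
\[
\E_n(D^+)^t\leq D^t-\kappa D^{t-2}\alpha^2\leq D^t-\kappa\alpha.
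\]
Thus $\E\sum_n\alpha_n\leq CD_0^t$. If both initial values are below $1/8$ and close enough together, then $\sum_n\alpha_n\leq1/8$ with probability at least $1/2$. On that event both estimates converge to limits that are at most $1/4$. The limits coincide because $\alpha_n\to0$.

\emph{Part (c).} Label the hub $0$ and the leaves $1,\ldots,M$, with $M\geq2$. Write $x_0-x_j=u(1+z_j)$, where $u$ is the average of these differences, so that $\sum_jz_j=0$. Let $|z|$ be the Euclidean norm, and set
\[
y=\tfrac12-x_0,\qquad\bar\alpha=(1-\gamma)c\,(u/\sqrt2)^p,\qquad\varrho=\big(2/(M+1)\big)^{p/2}<1.
\]
For a small constant $\epsilon$, consider the region
\[
0<u<\epsilon,\qquad|z|<\epsilon,\qquad x_0\leq1/4,
\]
in which $1/4\leq y\leq1/2$. The hub's standard deviation is $u/\sqrt{M+1}+O(u|z|)$. Therefore $\alpha_0=\bar\alpha(\varrho+O(|z|))$ and $\alpha_j=\bar\alpha(1+z_j)^p$. Every estimate moves by $O(\bar\alpha)$ in one step, so $u^+\geq u/2$ for small $\epsilon$. Moreover,
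\[
\E_n\Delta(x_0-x_j)=\alpha_0y-\bar\alpha\big[y+u+pyz_j+O(|z|^2+u|z|)\big].
\]
Averaging over $j$, and then subtracting the average, gives
\[
\E_n\Delta u=-\bar\alpha\big[(1-\varrho)y+O(|z|+u)\big],\qquad
\E_n\Delta(uz)=-\bar\alpha\big[pyz+O(|z|^2+u|z|)\big].
\]
Since $\Delta z=(\Delta(uz)-z\Delta u)/u^+$, we have $|\Delta z|\leq C\bar\alpha/u$ and
\[
\E_n\Delta z=-\frac{\bar\alpha}{u}\big[(p-1+\varrho)yz+O(|z|^2+u|z|)\big]+O(\bar\alpha^2/u^2).
\]
For small $\epsilon$, the first term has nonpositive inner product with $z$. Also $\bar\alpha\leq u^2$, because $p\geq2$. Throughout the region, then,
\[
\E_nu^+\leq u-\kappa\bar\alpha,\qquad\E_n|z^+|^2\leq|z|^2+C\bar\alpha,\qquad|\Delta x_0|\leq C\bar\alpha.
\]

Start with $x_0<1/8$ and with values $u_{\rm in},z_{\rm in}$, and let $T$ be the exit time from the region. The first inequality gives $\E\sum_{n<T}\bar\alpha_n\leq Cu_{\rm in}$. Markov's inequality, applied to each of the three ways to exit, yields
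\[
\mathbb P(T<\infty)\leq\frac{u_{\rm in}}{\epsilon}+\frac{|z_{\rm in}|^2+Cu_{\rm in}}{\epsilon^2}+Cu_{\rm in}.
\]
This is below $1/2$ on a nonempty open set of initial values. On $\{T=\infty\}$ the rates are almost surely summable. The estimates then converge, $u_n\to0$, and the common limit is at most $1/4$.\hfill$\square$

\section{Removing the Markov Noise}\label{app:poisson}

For a policy $\eta$ with full support, let $P_\eta$ be its state transition matrix, $\mu_\eta$ its stationary distribution, and $\nu_\eta(s,a)=\mu_\eta(s)\eta(a|s)$. The following estimates are standard; compare \cite{OC}.

\begin{lemma}\label{lem:poisson}
For each such policy and each entry $i=(\bar s,\bar a)$, there is a function $v_{\eta,i}$ on states with
\begin{equation}\label{eq:poisson}
v_{\eta,i}(s)-(P_\eta v_{\eta,i})(s)=\I(s=\bar s)\,\eta(\bar a|\bar s)-\nu_\eta(i),
\end{equation}
such that the following holds. If $\eta,\tilde\eta\geq\omega/A$ and $\|\ln\eta-\ln\tilde\eta\|\leq\epsilon$, then
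\[
\nu_\eta(i)\geq\kappa\omega^S,\quad|v_{\eta,i}|\leq C\omega^{-S},\quad
\|\nu_\eta-\nu_{\tilde\eta}\|\leq C\epsilon,\quad|v_{\eta,i}-v_{\tilde\eta,i}|\leq C\omega^{-2S}\epsilon.
\]
\end{lemma}
\begin{proof}
Let $t_s$ be the minor of $I-P_\eta$ with row and column $s$ deleted. By the matrix-tree theorem, it is the sum, over spanning trees directed towards $s$, of the product of the $S-1$ transition probabilities on the tree. By the Markov chain tree theorem \cite{AT}, $\mu_\eta(s)=t_s/\sum_{s'}t_{s'}$.

Entrywise, $P_\eta$ is at least $\omega$ times the matrix of the uniform policy. So $\kappa\omega^{S-1}\leq t_s\leq C$, which gives the first bound. Replacing $\eta$ by $\tilde\eta$ changes $\ln t_s$ by at most $(S-1)\epsilon$, and hence $\ln\nu_\eta(i)$ by at most $2S\epsilon$. This gives the third bound.

The determinant of $I-P_\eta+\mathbf 1\mu_\eta$ is the product of the nonzero eigenvalues of $I-P_\eta$, which equals $\sum_st_s$. By Cramer's rule, the inverse $Z_\eta$ of this matrix has entries $O(\omega^{-S})$. Since $(I-P_\eta)Z_\eta=I-\mathbf 1\mu_\eta$, the function $v_{\eta,i}(s)=Z_\eta(s,\bar s)\eta(\bar a|\bar s)$ satisfies \eqref{eq:poisson} and the second bound. The last bound follows from $Z_\eta-Z_{\tilde\eta}=Z_\eta(Z_{\tilde\eta}^{-1}-Z_\eta^{-1})Z_{\tilde\eta}$.
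\end{proof}

Let $R_k=\mathcal TQ_k-Q_k$, so that $\|R_k\|\leq1$, and let $\nu_k=\nu_{\eta_k}$. Define corrected tables by
\[
Y_k(i)=Q_k(i)+w_k(i,s_k),\qquad w_k(i,s)=\alpha_k(i)R_k(i)\,v_{\eta_k,i}(s),
\]
with $w_k(i,s)=0$ when $\alpha_k(i)=0$. Then
\[
\Delta Y_k(i)=\big[\Delta Q_k(i)+w_k(i,s_k^+)-w_k(i,s_k)\big]+\rho_k(i),\qquad
\rho_k(i)=w_k^+(i,s_k^+)-w_k(i,s_k^+).
\]
Applying \eqref{eq:poisson} to the bracket gives
\begin{equation}\label{eq:drift}
\E_n\Delta Y_k(i)=\nu_k(i)\alpha_k(i)R_k(i)+\E_n\rho_k(i).
\end{equation}
A \emph{triple} $j=(k,\ell,i)$ consists of an ordered pair of adjacent agents and an entry. Let $J$ be the number of triples, and set
\[
d_j=Y_k(i)-Y_\ell(i),\qquad d=\max_jd_j.
\]

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\begin{lemma}[\textbf{Maximum principle}]\label{lem:max}
Use \eqref{eq:gap} with $p\geq1$ and $c\leq1/(2p+1)$. Let $(k,\ell,i)$ be a triple and $D=Q_k(i)-Q_\ell(i)$. If $y,\tilde y\in[-1,1]$ and $y-\tilde y\leq\gamma H-D$, then
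\[
\alpha_k(i)y-\alpha_\ell(i)\tilde y\leq-(1-\gamma)cH^{p+1}+H^{p-1}(H-D).
\]
\end{lemma}
\begin{proof}
Both $g_k(i)$ and $g_\ell(i)$ lie in $[|D|,H]$, so both rates are within $cpH^{p-1}(H-D)$ of $cH^p$. The left side is therefore at most
\[
cH^p(\gamma H-D)+2cpH^{p-1}(H-D).
\]
Write $\gamma H-D=-(1-\gamma)H+(H-D)$, and use $H\leq1$ and $c(2p+1)\leq1$.
\end{proof}

\begin{lemma}[{\cite[Lemma 1]{SJLS}}]\label{lem:SA}
On a finite index set, let $x_{n+1}(i)=(1-\lambda_n(i))x_n(i)+\lambda_n(i)F_n(i)$, where $\lambda_n(i)\in[0,1]$ is known at time $n$, and $F_n$ is uniformly bounded and known at time $n+1$. Suppose that almost surely $\sum_n\lambda_n(i)=\infty$ and $\sum_n\lambda_n(i)^2<\infty$ for each $i$, and that $\|\E_nF_n\|\leq\gamma\|x_n\|+\epsilon_n$ with $\epsilon_n\to0$. Then $x_n\to0$ almost surely.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gap}}]
The policy is common and fixed, so $\nu_k=\nu$ and the functions $v_{\eta,i}$ do not change. Each $Q_k(i)$ moves by at most $cH(i)^p$. Thus $|\Delta H(i)|\leq H(i)/2$, and $H(i)$ stays positive. Also $|\Delta\alpha_k(i)|\leq CH(i)^{2p-1}$ and $\|\Delta R_k\|\leq CH^p$. It follows that
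\begin{equation}\label{eq:small}
|Y_k(i)-Q_k(i)|+|\Delta Y_k(i)|\leq CH(i)^p,\qquad|\rho_k(i)|\leq CH(i)^pH^{p-1}.
\end{equation}
In Steps 1 and 2, we assume $H\leq h_0$ for a sufficiently small constant $h_0$.

\emph{Step 1: the largest gap decays.} By \eqref{eq:small}, $|d-H|\leq CH^p$, so $H/2\leq d\leq2H\leq1$. Lemma~\ref{lem:max} applies with $y=R_k(i)$ and $\tilde y=R_\ell(i)$, and $H-D\leq d-d_j+CH^p$. Together with \eqref{eq:drift}, this gives, for every triple,
\begin{equation}\label{eq:dj}
\E_n\Delta d_j\leq H^{p-1}\big(-\kappa_0H^2+d-d_j\big),\qquad\kappa_0=\tfrac12(1-\gamma)c\min_i\nu(i).
\end{equation}
The terms of order $H^{2p-1}$ have been absorbed by taking $h_0$ small.

We now smooth the maximum. Let $\Lambda=4(J+2)/\kappa_0$, let $f(t)=e^{-\Lambda/t}$ for $t>0$ and $f(t)=0$ otherwise, and set $U=\sum_jf(d_j)$. If $d_j>0$ and $y=\Lambda/d_j-\Lambda/d$, then
\[
f'(d_j)(d-d_j)=f(d)\,e^{-y}y\,(1+yd/\Lambda)\leq f(d)\,e^{-y}y(1+y)\leq f(d).
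\]
Also $H^2f'(d)\geq\Lambda f(d)/4$. Hence \eqref{eq:dj} gives
\[
\sum_jf'(d_j)\,\E_n\Delta d_j\leq H^{p-1}f(d)\,(J-\kappa_0\Lambda/4)=-2H^{p-1}f(d).
\]
For the second-order term, $f''(t)\leq\Lambda^2t^{-4}f(t)$, and this bound is increasing on $(0,\Lambda/4)$. All $d_j$ and $d_j^+$ are at most $d+CH^p$, and $f(d+CH^p)\leq2f(d)$ for small $h_0$. The Taylor remainder is thus at most $CH^{2p-4}f(d)$. Because $p>3$, this is at most $H^{p-1}f(d)$ for small $h_0$. Since $U\leq Jf(d)$, we obtain
\[
\E_nU^+\leq U\,(1-H^{p-1}/J).
\]

Let $X=1/\ln(1/U)$. For small $h_0$, whenever $H\leq2h_0$ we have $U<e^{-2}$ and $H/(2\Lambda)\leq X\leq4H/\Lambda$. On $(0,e^{-2})$, the map $U\mapsto X$ is concave with derivative $X^2/U$. Therefore, for $H\leq h_0$,
\begin{equation}\label{eq:X}
\E_nX^+\leq X-X^2H^{p-1}/J\leq X-\kappa X^{p+1}.
\end{equation}

Start from $H_0\leq h_1\triangleq h_0/16$, and let $T$ be the first time that $H_n>h_0$. Then $H_T\leq2h_0$, and $X_{n\wedge T}$ is a nonnegative supermartingale, so $\mathbb P(T<\infty)\leq1/2$. Summing \eqref{eq:X} shows that $\sum_{n<T}H_n^{p+1}<\infty$ almost surely. By Jensen's inequality, $\bar x_n=\E[X_n\I(n<T)]$ satisfies $\bar x_{n+1}\leq\bar x_n-\kappa\bar x_n^{p+1}$, so $\bar x_n^{-p}$ grows by at least $p\kappa$ per step. Consequently,
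\begin{equation}\label{eq:upper}
\E[H_n\I(n<T)]\leq Cn^{-1/p}.
\end{equation}

\emph{Step 2: no entry stops learning.} Fix $i$, let $d(i)$ be the largest $d_j$ among triples with entry $i$, and let $j=(k,\ell,i)$ attain it. By \eqref{eq:small}, the numbers $d(i)$, $g_k(i)$ and $g_\ell(i)$ are all within $CH(i)^p$ of $H(i)$. Thus $|\alpha_k(i)-\alpha_\ell(i)|\leq CH(i)^{2p-1}$. Since $\|R_k-R_\ell\|\leq2H$, equations \eqref{eq:drift} and \eqref{eq:small} give
\[
|\E_n\Delta d_j|\leq CH(i)^pH,\qquad|\Delta d_j|\leq CH(i)^p.
\]
We have $d(i)^+\geq d(i)+\Delta d_j\geq d(i)/2$. Taylor's formula for the decreasing function $t^{1-p}$ yields
\[
\E_n\big(d(i)^+\big)^{1-p}\leq d(i)^{1-p}+CH+CH(i)^{p-1}\leq d(i)^{1-p}+CH.
\]
By \eqref{eq:upper}, it follows that $\E[H_n(i)^{1-p}\I(n<T)]\leq C(H_0(i)^{1-p}+n^{1-1/p})$. The variables
\[
M_t=t^{-2+1/p}\sum_{t\leq n<2t}H_n(i)^{1-p}\,\I(n<T),\qquad t=1,2,\ldots,
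\]
therefore have bounded means, and $\liminf_tM_t<\infty$ almost surely by Fatou's lemma. On $\{T=\infty\}$, convexity of $y\mapsto y^{-p/(p-1)}$ gives
\[
\sum_{t\leq n<2t}H_n(i)^p\geq M_t^{-p/(p-1)}.
\]
These block sums do not tend to zero, so the series diverges. We have shown that \eqref{eq:RM} holds almost surely on $\{T=\infty\}$.

\emph{Step 3: the gaps become small.} The state chains are independent, irreducible and aperiodic. So, with probability bounded below, all agents are in a prescribed state after a fixed number of steps. Fix a closed walk of positive probability from that state which uses every entry.

Suppose that all agents follow this walk and receive identical rewards. When entry $i$ is updated, Lemma~\ref{lem:max} applies with $y=\delta_k$ and $\tilde y=\delta_\ell$, and gives
\[
H(i)^+\leq\varphi(H),\qquad\varphi(t)=t-(1-\gamma)ct^{p+1}.
\]
So $H$ never increases along the walk. As $\varphi$ is increasing on $[0,1]$, one tour replaces $H$ by at most $\varphi(H)$. A fixed number of tours therefore gives $H\leq h_1/2$, whatever the initial tables.

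For random rewards, choose a point in the support of the reward on each transition of the walk. The final tables are uniformly continuous in the initial tables and the rewards. Hence $H\leq h_1$ at the end whenever all rewards are within a fixed distance of the chosen points, and this event has positive probability.

Thus, from any configuration, $\{H\leq h_1\}$ is reached within a fixed time with probability bounded below, and so it is reached almost surely. After each arrival, $H$ stays at most $h_0$ forever with probability at least $1/2$. By the strong Markov property, this eventually happens. Steps 1 and 2 then show that \eqref{eq:RM} holds almost surely. In particular, $H_n\to0$.

\emph{Step 4: the limit is $Q^\star$.} Let
\[
\bar Y=\frac1K\sum_kY_k,\qquad x=\bar Y-Q^\star,\qquad\lambda(i)=\frac{\nu(i)}K\sum_k\alpha_k(i).
\]
Then $\kappa H(i)^p\leq\lambda(i)\leq H(i)^p$. Define $F$ by $x^+(i)=(1-\lambda(i))x(i)+\lambda(i)F(i)$. It is bounded by \eqref{eq:small}. The graph is connected, so $\|Q_k-\bar Y\|\leq CH$ for all $k$, and \eqref{eq:drift} gives
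\[
\E_nF=\mathcal T\bar Y-Q^\star+O(H).
\]
Hence $\|\E_nF\|\leq\gamma\|x\|+CH$. By \eqref{eq:RM} and Lemma~\ref{lem:SA}, $\bar Y_n\to Q^\star$, and so $Q_{k,n}\to Q^\star$ for every $k$.
\end{proof}

\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}

\begin{lemma}\label{lem:norm}
There is a function $\Phi$ on real tables, with Lipschitz gradient and $\|x\|^2\leq\Phi(x)\leq C\|x\|^2$, such that
\[
\sum_i\nu(i)\,\partial_i\Phi(x)\,\big(y(i)-x(i)\big)\leq-\kappa\,\|x\|^2\min_i\nu(i)
\]
for all weights $\nu(i)\geq0$ and all $y$ with $\|y\|\leq\gamma\|x\|$.
\end{lemma}
\begin{proof}
Fix $\gamma_1\in(\gamma,1)$ and let $\phi(t)=(|t|-\gamma_1)_+^3/(1-\gamma_1)^3$. For $x\neq0$, let $|x|_*$ be the unique positive solution of $\sum_i\phi(x(i)/|x|_*)=1$, and let $|0|_*=0$. Then $\|x\|\leq|x|_*\leq\|x\|/\gamma_1$. By the implicit function theorem, $\Phi=|\cdot|_*^2$ is twice continuously differentiable away from zero. It is homogeneous of degree two, so its Hessian is bounded and its gradient is Lipschitz.

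The derivative $\partial_i\Phi(x)$ is a positive multiple of $\phi'(x(i)/|x|_*)$. It vanishes unless $|x(i)|>\gamma_1\|x\|$, and when nonzero it has the sign of $x(i)$. For each $i$, therefore,
\[
\partial_i\Phi(x)\,(y(i)-x(i))\leq-(1-\gamma/\gamma_1)\,x(i)\,\partial_i\Phi(x)\leq0.
\]
Multiply by $\nu(i)$, sum, and use Euler's identity $\sum_ix(i)\partial_i\Phi(x)=2\Phi(x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stair}}]
In this proof, $C$ and $\kappa$ do not depend on $c\leq1$. Let $L(t)=\ln(e/t)$ and $\theta=2bS$, and set
\[
L=L(H),\qquad\bar\alpha=cH^p,\qquad\lambda=\bar\alpha L^{-\theta},\qquad\varepsilon=cH^{p-2}L^{3\theta}.
\]
In both cases (i) and (ii), $\varepsilon\leq Cc$ for all $H\in(0,1]$. We can thus make $\varepsilon$ uniformly small by choosing $c_0$ small.

\emph{Step 1: size of the corrections.} For either choice of $m_k$, this quantity is a Lipschitz function of the tables. By \eqref{eq:compare},
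\[
\|g_k\|/\sqrt{2N}\leq m_k\leq\min\{1,B\|g_k\|\}.
\]
Every rate is at most $C\bar\alpha$, so $H^+\geq H/2>0$ for small $c$. Since $Q_k+\sigma_k$ takes values in $[0,2]$, Lemma~\ref{lem:poisson} applies to $\eta_k$ with $\omega=e^{-2\beta_k}$. Here $\omega^{-S}=e^{2\beta_0S}L(m_k)^\theta$.

Where $m_k>0$, the function $\ln\eta_k$ of the tables has local Lipschitz constant at most $C/m_k$. Hence $w_k(i,s)$ is bounded by $Ccm_k^pL(m_k)^\theta$ and has local Lipschitz constant at most $Ccm_k^{p-1}L(m_k)^{2\theta}$. It is continuous and equal to zero where $m_k=0$. The segment from the current tables to the next ones has length at most $C\bar\alpha$, and $m_k\leq CH$ on it. It follows that
\[
|w_k|\leq C\bar\alpha L^\theta,\qquad\|\rho_k\|\leq C\bar\alpha^2L^{2\theta}/H,\qquad\|\Delta Y_k\|\leq C\bar\alpha L^\theta.
\]
In terms of $\varepsilon$ and $\lambda$, these imply
\begin{equation}\label{eq:eps}
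|w_k|+\|\Delta Y_k\|\leq C\varepsilon H^2,\qquad
\|\rho_k\|\leq C\varepsilon\lambda H,\qquad
\bar\alpha|w_k|+\|\Delta Y_k\|^2\leq C\varepsilon\lambda H^2.
\end{equation}

\emph{Step 2: the error decays.} Let $W=\sum_k\Phi(Y_k-Q^\star)$. Since $H\leq2E$, for small $c$ we have $\kappa E^2\leq W\leq CE^2$. Expand $W^+$ to first order, use \eqref{eq:drift}, and replace $\nabla\Phi(Y_k-Q^\star)$ by $\nabla\Phi(Q_k-Q^\star)$. By \eqref{eq:eps}, the Taylor remainder, the terms $\rho_k$ and this replacement together cost at most $C\varepsilon\lambda E^2$. Lemma~\ref{lem:norm}, with $x=Q_k-Q^\star$ and $y=\mathcal TQ_k-Q^\star$, then gives
\begin{equation}\label{eq:Wraw}
\E_nW^+\leq W-\kappa\sum_{k:\,m_k>0}\alpha_k\|Q_k-Q^\star\|^2\min_i\nu_k(i)+C\varepsilon\lambda E^2.
\end{equation}

Take an edge on which the gap $H$ is attained. One of its ends, say $k$, has $\|Q_k-Q^\star\|\geq H/2$. By connectedness,
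\[
E\leq\|Q_k-Q^\star\|+(K-1)H\leq(2K-1)\|Q_k-Q^\star\|.
\]
For this agent $m_k\geq H/\sqrt{2N}$, so $\alpha_k\min_i\nu_k(i)\geq\kappa\lambda$ by Lemma~\ref{lem:poisson}. Keeping only this term in \eqref{eq:Wraw} and taking $c$ small, we obtain a constant $\kappa_1>0$ with
\begin{equation}\label{eq:W}
\E_nW^+\leq e^{-\kappa_1\lambda}\,W.
\end{equation}

\emph{Step 3: the disagreement cannot decay too fast.} Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[1/2,\infty)$. For $t>0$, define
\[
\psi(t)=\exp\Big(\sum_{q\geq0}(q+1)^{-\vartheta}\zeta(B^qt)\Big).
\]
This function is nonincreasing, and $\psi'$ vanishes outside the disjoint intervals $I_q=[B^{-q}/3,B^{-q}/2]$. On $I_q$, the quantities $q+1$ and $L(t)$ are comparable. Hence
\[
|\psi'(t)|\leq C\psi(t)L(t)^{-\vartheta}/t\ \text{ on }I_q,\qquad
|\psi''(t)|\leq C\psi(t)/t^2,\qquad\psi(t/2)\leq C\psi(t).
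\]
By \eqref{eq:eps}, $|d-H|\leq C\varepsilon H^2$. Counting the terms with $B^qd\leq1/3$ gives
\begin{equation}\label{eq:psilow}
\ln\psi(d)\geq\kappa L^{1-\vartheta}-C.
\end{equation}

Let $j=(k,\ell,i)$ attain $d$. Then $d^+\geq d+\Delta d_j\geq d/2$, and Taylor's formula with \eqref{eq:eps} yields
\begin{equation}\label{eq:psitaylor}
\E_n\psi(d^+)\leq\psi(d)+\psi'(d)\,\E_n\Delta d_j+C\varepsilon\lambda\,\psi(d).
\end{equation}
The middle term is zero unless $d\in I_q$ for some $q$. In that case, for small $c$,
\[
B^{-q}/4\leq H\leq B^{-q},\qquad\|g_k\|,\|g_\ell\|\in[H-C\varepsilon H^2,H]\subset[H/2,H].
\]
By \eqref{eq:compare}, both $\|\sigma_k\|$ and $\|\sigma_\ell\|$ then lie between $B^{-q}/(8\sqrt{2N})=2B^{-q-1}$ and $B^{-q}$. They are on the same plateau, so $m_k=m_\ell$ under the staircase rule. For the variant $m_k=\|g_k\|$, we have $|m_k-m_\ell|\leq CH^2$ directly. In either case $m_k$ and $m_\ell$ are comparable to $H$, and
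\[
|\alpha_k-\alpha_\ell|\leq C\bar\alpha H,\qquad|\beta_k-\beta_\ell|\leq CH.
\]
Each of $\|Q_k-Q_\ell\|$, $\|\sigma_k\|$ and $\|\sigma_\ell\|$ is at most $H$. Thus $\|\ln\eta_k-\ln\eta_\ell\|\leq C(1+\beta_k)H$, and Lemma~\ref{lem:poisson} gives the same bound for $\|\nu_k-\nu_\ell\|$. With $\|R_k-R_\ell\|\leq2H$, equations \eqref{eq:drift} and \eqref{eq:eps} imply
\[
|\E_n\Delta d_j|\leq C\bar\alpha(1+\beta_k)H.
\]
Finally, $1+\beta_k\leq CL^{\vartheta-\theta}$ in both cases (i) and (ii). The middle term of \eqref{eq:psitaylor} is therefore at most $C\lambda\psi(d)$, and for some constant $C_1$,
\begin{equation}\label{eq:psi}
\E_n\psi(d^+)\leq e^{C_1\lambda}\,\psi(d).
\end{equation}

\emph{Step 4: comparison.} Let $\tau_n=\sum_{t<n}\lambda_t$, and let $\Psi_n$ be the value of $\psi(d)$ at time $n$. By \eqref{eq:W} and \eqref{eq:psi}, the processes $W_ne^{\kappa_1\tau_n}$ and $\Psi_ne^{-C_1\tau_n}$ are nonnegative supermartingales, and so are almost surely bounded. Write $\Gamma$ for finite random constants. Using \eqref{eq:psilow}, for all $n$,
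\begin{equation}\label{eq:two}
E_n^2\leq\Gamma e^{-\kappa_1\tau_n},\qquad\tau_n\geq\kappa L(H_n)^{1-\vartheta}-\Gamma.
\end{equation}
Combining these gives the second bound in \eqref{eq:rates}.

For the first bound, distinguish two cases. If $H_t\geq n^{-1/(2p)}$ for all $t<n$, then $\tau_n\geq c\sqrt n/(1+\ln n)$. Otherwise, apply \eqref{eq:two} at a time $t<n$ with $H_t<n^{-1/(2p)}$, and use $\tau_n\geq\tau_t$. In both cases
\begin{equation}\label{eq:tau}
\tau_n\geq\kappa(\ln n)^{1-\vartheta}-\Gamma,
\end{equation}
and the first bound in \eqref{eq:rates} follows.

In case (i), $\lambda_n=cH_n^p$ is comparable to $\max_k\alpha_{k,n}$, and \eqref{eq:tau} is the logarithmic lower bound. For the upper bound, let $\kappa_2=p\kappa_1/2$. From $H_n\leq2E_n$ and \eqref{eq:two}, we get $\lambda_n\leq\Gamma e^{-\kappa_2\tau_n}$. Since $\lambda_n\leq1$, the increments of $e^{\kappa_2\tau_n}$ are bounded, so $\tau_n=O(\ln n)$.

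In case (ii), $E_n\to0$ implies $Q_{k,n}+\sigma_{k,n}\to Q^\star$ and $m_{k,n}\to0$. Hence $\beta_{k,n}\to\infty$, and \eqref{eq:policy} gives vanishing probability to every suboptimal action.
\end{proof}

\end{document}
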